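# On the Approximate Count of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bárcenas, Genevès, Layaïda and Schmitt proposed a logic of finite trees that counts the nodes reachable along a regular path. Their aim was to analyse XPath queries with large numerical constraints in single exponential time, and their logic forbids counting under counting and under fixpoints. We remove both restrictions. We also allow all two-way regular paths with closed tests, and arbitrary alternation of fixpoints. We show that single exponential time is attainable for this logic up to any relative tolerance on the constants. Given a formula $\phi$ with binary constants and a tolerance $\varepsilon$, our algorithm runs in time $2^{\mathrm{poly}(|\phi|,1/\varepsilon)}$. It establishes either that $\phi$ has no finite tree model, or that it has one once each constant is relaxed by at most a fraction $\varepsilon$. The tolerance cannot be dropped: exact satisfiability is 2EXPTIME-complete, already for Core XPath with a single count, and the exponent must grow at least almost linearly with $1/\varepsilon$.

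## 1 Introduction

Large numbers in queries and schemas are often round numbers. Consider the XPath expression

```
descendant::dept[count(descendant::team[count(child::member) > 3]
                       /descendant::file) > 1000000]
```

It selects the departments in which the teams of more than three members hold more than a million files. The constant 3 is meant exactly. The constant 1000000 probably is not: a static guarantee that depends on its last digit is a fragile one.

Expanding such constants into counting-free formulas is expensive. Bárcenas, Genevès, Layaïda and Schmitt [3] therefore added an operator $\langle\alpha\rangle_{>k}\psi$ to a $\mu$-calculus of finite trees. It states that more than $k$ nodes satisfying $\psi$ are reachable along the regular path, or *trail*, $\alpha$. They sought a decision procedure that is single exponential in the succinct formula. To that end they restricted trails and recursion, and allowed counting neither under counting nor under fixpoints. A count can then be imposed at a few chosen nodes, but not at every node of a document.

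Can counts be imposed everywhere, nested and used recursively at the same cost? For exact constants they cannot, as we show in Section 3. Our main result is that the extra exponential is due to the precision of the constants and not to their magnitude. With a tolerance of one percent, the constant 3 above is kept and the constant 1000000 may move by 10000. At this or any other fixed tolerance, the logic without these restrictions is decided in single exponential time.

**Contributions.** We work over finite trees, with constants in binary. Tests inside trails are arbitrary closed formulas.

1. We give an algorithm that runs in time $2^{\mathrm{poly}(|\phi|,1/\varepsilon)}$, accepts every satisfiable formula, and rejects every formula whose $\varepsilon$-relaxation is unsatisfiable (Theorem 2.1). A rejection is thus always exact. For XPath, this gives a sound containment test that succeeds whenever containment holds with margin $\varepsilon$ (Corollary 3.1).
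2. The algorithm also applies to finite graphs of bounded treewidth, with a constant-factor slack in the width (Theorem 4.1).
3. We show that the exact problem is 2EXPTIME-complete, and that no algorithm achieves time $2^{\mathrm{poly}(|\phi|)\cdot(1/\varepsilon)^c}$ with $c<1$ (Theorem 3.2). This corrects a claim about XPath made in [3]. Comparisons between two counts remain undecidable under a tolerance (Proposition 3.3).

**Outline.** Section 2 defines the logic and states the main theorem. Section 3 treats XPath and the lower bounds. Section 4 presents the algorithm and proves its soundness, completeness and complexity. Section 5 discusses related work, and Section 6 concludes.

## 2 Counting Tree Logic

### 2.1 Trees

The modalities are $\triangledown$ (first child), $\triangleright$ (next sibling) and their converses $\vartriangle$ and $\triangleleft$. A *graph* $G$ has a finite nonempty set $V$ of nodes, a set of propositions at each node, and a relation $E_m\subseteq V^2$ for each modality $m$. Converse modalities denote converse relations. Paths, connectedness and treewidth refer to the underlying undirected graph.

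A *tree* is a connected graph in which $E_\triangledown$ and $E_\triangleright$ are partial functions, each node has at most one incoming edge of these two kinds, and these edges form no directed cycle. This is the usual binary encoding of ordered unranked trees.

### 2.2 Trails and Formulas

Trails and formulas are given by

$$
\begin{aligned}
\alpha&::= m \;\mid\; \theta? \;\mid\; \alpha,\alpha \;\mid\; (\alpha|\alpha) \;\mid\; \alpha^\star,\\
\phi&::= \top \;\mid\; p \;\mid\; x \;\mid\; \neg\phi \;\mid\; \phi\vee\phi \;\mid\; \langle\alpha\rangle_{>k}\phi \;\mid\; \mu x.\phi .
\end{aligned}
$$

A test $\theta$ is a closed formula. An even number of negations separates each variable from its binder. There is no other restriction, and in particular formulas need not be cycle-free. The size $|\phi|$ counts constants in binary.

We write $\langle\alpha\rangle\phi$ for $\langle\alpha\rangle_{>0}\phi$ and $\langle\alpha\rangle_{\le k}\phi$ for $\neg\langle\alpha\rangle_{>k}\phi$. We write $\Box\phi$ for $\neg\langle(\triangledown|\triangleright|\vartriangle|\triangleleft)^\star\rangle\neg\phi$.

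### 2.3 Semantics

A trail denotes a binary relation on nodes. The trail $m$ denotes $E_m$, and $\theta?$ denotes the identity on the nodes satisfying $\theta$. The other constructs denote composition, union and reflexive transitive closure. The *$\alpha$-targets* of a node $v$ are the nodes to which $\alpha$ relates $v$.

The formula $\langle\alpha\rangle_{>k}\phi$ holds at $v$ if more than $k$ distinct $\alpha$-targets of $v$ satisfy $\phi$. The binder $\mu$ denotes the least fixpoint. A graph is a *model* of a closed formula if the formula holds at some node. Truth at a node depends only on its connected component, and $\Box\phi$ says that $\phi$ holds throughout that component.

For instance, $\mu x.\,p\vee\langle\alpha\rangle_{>1000000}\,x$ describes a spreading process. It starts from the $p$ nodes and reaches a node once it has reached more than a million of that node's targets.

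### 2.4 Tolerance

A *tolerance* $\varepsilon$ is the inverse of an integer that is at least 2. Put

$$k^-=k-\lfloor\varepsilon k\rfloor,\qquad k^+=k+\lfloor\varepsilon k\rfloor .$$

An occurrence in a formula, possibly inside a test, is *positive* if it lies below an even number of negations, and *negative* otherwise. The *relaxation* $\phi^\varepsilon$ replaces $k$ by $k^-$ in positive counting operators and by $k^+$ in negative ones. The *tightening* $\phi_\varepsilon$ does the opposite.

Counting is monotone in its argument and in its tests. Hence $\phi_\varepsilon$ implies $\phi$, and $\phi$ implies $\phi^\varepsilon$. Constants below $1/\varepsilon$ never change.

**Theorem 2.1.** *There is an algorithm that, given a closed formula $\phi$ and a tolerance $\varepsilon$, runs in time $2^{\mathrm{poly}(|\phi|,1/\varepsilon)}$, accepts if $\phi$ has a tree model, and rejects if $\phi^\varepsilon$ has no tree model.*

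If $\phi^\varepsilon$ is satisfiable and $\phi$ is not, either answer is allowed. Taking $1/\varepsilon$ larger than every constant removes this case.

**Corollary 2.2.** *Exact satisfiability over trees is in EXPTIME for unary constants and in 2EXPTIME for binary constants.*

## 3 Application to XML Trees

### 3.1 XPath Expressions

We consider Core XPath with counting. Paths are built from axis steps by composition, union and qualifiers. Qualifiers are Boolean combinations of paths and of comparisons between $\mathrm{count}(P)$ and a constant. Nesting is unrestricted.

Each axis is a trail of constant size. For example, child is $\triangledown,\triangleright^\star$ and descendant is $\triangledown,(\triangledown|\triangleright)^\star$. Qualifiers become tests. So a path $P$ becomes a trail $\alpha_P$, and $\mathrm{count}(P)>k$ becomes $\langle\alpha_P\rangle_{>k}\top$. The other comparisons are Boolean combinations of this one. An equality duplicates $\alpha_P$, but the two copies can share their tests, and the normalization of Section 4.2 preserves this sharing. The translation therefore has polynomial cost.

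We write $P^\varepsilon$ and $P_\varepsilon$ for $P$ with its qualifiers relaxed and tightened. Let $\chi$ be a closed formula describing the admissible documents and context nodes. It may state that each node has one name and that the document has a given regular type [14]. It may also contain cardinality constraints.

**Corollary 3.1.** *Given paths $P,P'$ and a formula $\chi$ of total size $n$, one can establish one of the following in time $2^{\mathrm{poly}(n,1/\varepsilon)}$.*

1. *In every tree, from every node satisfying $\chi$, each node selected by $P$ is selected by $P'$.*
2. *In some tree, from some node satisfying $\chi^\varepsilon$, the path $P^\varepsilon$ selects a node that $P'_\varepsilon$ does not select.*

*Proof.* Apply Theorem 2.1 to $\chi\wedge\langle\alpha_P\rangle z\wedge\neg\langle\alpha_{P'}\rangle z$, where $z$ is a fresh proposition. ∎

### 3.2 The Cost of Exact Constants

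**Theorem 3.2.** *Satisfiability of Core XPath with counting and binary constants is 2EXPTIME-complete. Hardness holds with a single count, applied to a union-free path. Moreover, for $c<1$, no algorithm with the guarantees of Theorem 2.1 runs in time $2^{\mathrm{poly}(|\phi|)\cdot(1/\varepsilon)^c}$.*

*Proof.* The upper bound follows from Corollary 2.2.

By [8], every language in $\mathrm{DTIME}(2^{2^n})$ is accepted by an alternating machine that halts on all branches and uses $2^n$ tape cells. We view its configurations as words over an alphabet $\Delta\subseteq\{0,1\}^r$. We may assume that each nonfinal configuration has two successors, computed cell by cell by local rules $f_0,f_1:\Delta^3\to\Delta$. Fix an input of length $n$ and put $h=2(n+r)$. We describe unranked trees that encode accepting computations.

*Configurations.* Each configuration is a node with a private chain of $h-1$ padding nodes above it. The chain of the initial configuration starts at the root. Every other chain hangs from the preceding configuration, so consecutive configurations are at distance $h$. The name of a noninitial configuration node records the rule $f_i$ that produced it.

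*Tapes.* Below each configuration node also hangs a tape with levels $1,\dots,h$. Each node of level $h$ has one child, called an *end node*. Each branch spells two words $\beta,\beta'\in\{0,1\}^{n+r}$: the names at levels $2j-1$ and $2j$ record the level and the pair $(\beta_j,\beta'_j)$.

The first $n$ bits of $\beta$ and $\beta'$ coincide and form the *address* of the branch. The tape branches on these bits only, and has exactly one branch per address. The last $r$ bits of $\beta$ spell the *old* symbol of the cell, and those of $\beta'$ spell its *new* symbol. The end node records both symbols, and the old symbols of the two adjacent cells (a fixed border symbol outside the tape).

We require that the new symbols follow from the old ones by $f_i$, or spell the initial configuration on the initial tape. According to the state in its new symbols, a configuration must be accepting, have a successor, or have both successors.

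All this is expressible in polynomial size without counting. Duplicate children are excluded with the following-sibling axis. Consecutive addresses have the form $u01\cdots1$ and $u10\cdots0$, so their end nodes can be compared from the node for $u$ along two chains of child steps.

*Copying.* It remains to say that the old symbols of a configuration $c'$ are the new symbols of its predecessor $c$. Call a node of level $2j-1$ *left* if $\beta_j=1$, and *right* if $\beta'_j=0$. Call a node of level $2j$ *left* if $\beta_j=0$, and *right* if $\beta'_j=1$. These are properties of names. For end nodes $x$ and $y$, we have $\beta(x)\ne\beta'(y)$ exactly when, at some level, the ancestor of $x$ is left and the ancestor of $y$ is right. Let

$$P=\text{ancestor::}{*}[\mathit{left}]\,/\,(\text{parent::}{*})^{2h}/\,(\text{child::}{*})^{h}[\mathit{right}]\,/\,\text{descendant::}{*}[\mathit{end}],$$

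where powers abbreviate repeated steps.

From level $j$ of the tape of $c'$, the $2h$ parent steps lead to the node at height $h-j$ above $c$. This is $c$ or a node of its private chain. The $h$ child steps then lead to all descendants of $c$ at distance $j$. Among them, only nodes of the tape of $c$ can be right.

So from an end node $x$ of $c'$, the path $P$ selects exactly the end nodes $y$ of $c$ with $\beta(x)\neq\beta'(y)$. These include the $2^n-1$ end nodes with another address. Hence $x$ has the correct old symbol if and only if $\mathrm{count}(P)\le 2^n-1$ at $x$. We require that no end node of a noninitial configuration violates this.

The resulting expression is satisfiable exactly when the machine accepts. By padding, $\mathrm{DTIME}(2^{2^n})$ contains a 2EXPTIME-complete language, which gives hardness.

Relaxation with $\varepsilon=2^{-n}$ leaves the expression unchanged. An algorithm as in the last claim would therefore decide every language of $\mathrm{DTIME}(2^{2^n})$ in time $2^{\mathrm{poly}(n)2^{cn}}$. This contradicts the time hierarchy theorem. ∎

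The expression above belongs to the XPath fragment of [3, Section 3.1], for which a single exponential procedure is claimed there. Since EXPTIME differs from 2EXPTIME, that claim cannot hold for binary constants. The translation in [3] marks the context of a count with one nominal. This does not account for a count that is needed at many nodes, as it is here. Our lower bound does not apply to the restricted logic of [3] itself.

### 3.3 Comparing Two Counts

Comparisons between two counts are known to be undecidable (see [21] and the discussion in [3]). A tolerance does not change this. Allow positive occurrences of $\mathrm{count}(P)\le\mathrm{count}(P')$, and relax them to $\mathrm{count}(P)\le(1+\varepsilon)\,\mathrm{count}(P')$.

**Proposition 3.3.** *For this extension and any fixed tolerance, no algorithm accepts all satisfiable expressions and rejects all those whose relaxation is unsatisfiable.*

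*Proof.* Represent a number $j$ by a perfect binary tree of height $j$. To enforce this shape, require every inner node to have two children, each with at most as many leaves in its subtree as the other. Two powers of two within a factor $1+\varepsilon\le3/2$ are equal. By induction on the height, the relaxed requirement also forces a perfect tree.

The same comparisons state that two such trees have equal height, or that one has the height of the first subtree of the other. Again relaxation has no effect. Zero is recognized as a leaf. We can thus describe a halting run of a two-counter machine as a chain of configurations, each carrying two perfect trees. Both the expression and its relaxation are satisfiable exactly when the machine halts. ∎

## 4 Satisfiability Algorithm

We prove a more general statement, and derive Theorem 2.1 from it in Section 4.7.

**Theorem 4.1.** *There is an algorithm that, given a closed formula $\phi$, a tolerance $\varepsilon$ and an integer $w\ge1$, runs in time $2^{\mathrm{poly}(|\phi|,w,1/\varepsilon)}$. It accepts if $\phi$ has a model of treewidth at most $w$. If it accepts, then $\phi^\varepsilon$ has a model of treewidth at most $8w+11$.*

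### 4.1 Overview

The algorithm assembles a model from pieces and remembers only polynomially many bits about each piece. There are two obstacles.

First, a trail can enter a piece in several states, and the sets of targets reached from these states overlap. An exact description of their unions needs exponentially many numbers. We replace these numbers by a small weighted sample, called a *sketch*.

Second, a least fixpoint may justify nodes alternately inside and outside a piece, once for each unit of a large constant. We cannot record all these dependencies. We therefore group the nodes into polynomially many *blocks*, and let a count rely only on whole blocks. For this to lose little, the model must be cut into pieces in a way that depends on the order in which its nodes are justified. This is Lemma 4.7, the centre of the proof.

In both cases the error must be independent of the size of the model. Even counting-free formulas can force doubly exponentially many nodes, so we cannot afford a loss at each level of a balanced decomposition.

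### 4.2 Preliminaries

**Normal form.** Working from the innermost tests outwards, replace each test $\theta$ by a fresh proposition $p$. Add the conjunct $\Box(p\to\theta)$ if the occurrence is positive, and $\Box(\theta\to p)$ if it is negative. One proposition per distinct test and polarity suffices.

By monotonicity, a connected graph is a model of the original formula if and only if some labelling with the fresh propositions makes it a model of the new one. Every counting operator keeps its polarity, so the same holds for the two relaxations.

Now push negations inwards. This introduces $\bot$, conjunctions, greatest fixpoints $\nu x.\psi$, and *boxes* $[\alpha]_k\psi=\neg\langle\alpha\rangle_{>k}\neg\psi$. A box says that all but at most $k$ targets satisfy $\psi$. We call $\langle\alpha\rangle_{>k}\psi$ a *diamond*. Relaxation replaces $k$ by $k^-$ in diamonds and by $k^+$ in boxes.

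From now on $\phi$ has this form, binds each variable once, and has size $n$. Let $\Gamma$ be the set of its occurrences of diamonds and boxes. We may assume $\Gamma\neq\emptyset$. Let $k_{\max}$ be the largest constant.

**Proof graphs.** Let $\gamma\in\Gamma$ have constant $k$, and let $T$ be the set of targets of a node $v$ along its trail. A set $Y\subseteq V$ *witnesses* $\gamma$ at $v$ if $|T\cap Y|>k$ when $\gamma$ is a diamond, or $|T\setminus Y|\le k$ when $\gamma$ is a box.

A *proof graph* is a directed graph whose vertices are some of the pairs $(v,\psi)$ of a node and a subformula. It obeys the following rules.

- If $\psi$ is a literal, $\top$ or $\bot$, then $\psi$ is true at $v$ and the pair has no outgoing edge.
- A conjunction has edges to both conjuncts at $v$. A disjunction has an edge to one disjunct at $v$.
- A fixpoint formula or a variable has an edge to the body of the fixpoint at $v$.
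- A pair $(v,\gamma)$, where $\gamma\in\Gamma$ has argument $\psi$, has edges to $(y,\psi)$ for all $y$ in some set witnessing $\gamma$ at $v$.

Give each variable a priority in $\{1,\dots,2n\}$, odd for $\mu$ and even for $\nu$, with outer variables above inner ones. An edge leaving $(v,x)$ has the priority of $x$, and all other edges have priority 0. The priority of a nonempty walk is the largest priority of its edges. A graph is *even* if all its nonempty closed walks have even priority.

The next lemma is standard [13, 15].

**Lemma 4.2.**

*(a) The formula $\phi$ holds at $v$ if and only if $(v,\phi)$ is a vertex of an even proof graph.*

*(b) There is a linear order with relations $\succeq_0,\dots,\succeq_{2n}$ such that:*

- *$\succeq_0$ is $\ge$, and $\succeq_\pi$ is irreflexive for odd $\pi$;*
- *$a\succeq_\pi a'\succeq_{\pi'}a''$ implies $a\succeq_{\max(\pi,\pi')}a''$;*
- *every even proof graph has a map $\sigma$ into this order with $\sigma(u)\succeq_\pi\sigma(u')$ for each edge $u\to u'$ of priority $\pi$.*

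*Proof.* (a) Add to $G$ a state for each $Y\subseteq V$, with transitions to the elements of $Y$. Add a $\gamma$-transition from $v$ to each set witnessing $\gamma$ at $v$. Then $\gamma$ becomes an ordinary existential modality followed by an ordinary universal one. The claim now says that truth in the modal $\mu$-calculus is equivalent to having a positional winning strategy in its evaluation game [13].

(b) Take the tuples of natural numbers indexed by the odd priorities, ordered lexicographically with the highest priority first. Let $a\succeq_\pi a'$ mean that $a\ge a'$ after restriction to the indices at least $\pi$, strictly if $\pi$ is odd. The first two properties are immediate.

For odd $j$, let $\sigma(u)_j$ be the largest number of edges of priority $j$ on a walk from $u$ that uses no higher priority. It is finite because the graph is even. Along an edge of priority $\pi\le j$ this number does not increase, and it decreases if $\pi=j$. ∎

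**Configurations.** For each $\gamma\in\Gamma$, take a nondeterministic automaton for its trail, with linearly many states and initial state $q_\gamma$. Let $Q$ be the disjoint union of the state sets. A *configuration* is an element of $V\times Q$. A transition labelled by a modality moves along a corresponding edge of $G$. A transition labelled $p?$ stays at a node satisfying $p$.

For a set $S$ of configurations, $R(S)$ is the set of nodes $y$ such that some $(y,q)$ with $q$ final is reachable from $S$. We write $R(s)$ for $R(\{s\})$. The targets of $v$ for $\gamma$ thus form the set $R((v,q_\gamma))$.

For $X\subseteq V$, let $S^X$ be the set of configurations in $X\times Q$ reachable from $S$. Say that $X$ *separates* $X'$ from $Y$ if every path from $X'$ to $Y$, endpoints included, meets $X$. In that case

$$Y\cap R(S)=Y\cap R(S^X)\qquad\text{for all }S\subseteq X'\times Q. \tag{1}$$

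We fix the parameters

$$b=8w+12,\qquad g=b|Q|,\qquad K=2k_{\max}+2,\qquad \eta=\varepsilon/5 .$$

**Decompositions.** A *decomposition* of $G$ is a rooted tree of *places*, each with at most four children. A place $d$ has a set $O_d$ of own nodes and a boundary $B_d$. Put $X_d=O_d\cup B_d$. We require that:

- the sets $O_d$ partition $V$, and $|X_d|\le b$;
- the root has empty boundary, and $B_c\subseteq X_d$ for each child $c$ of $d$;
- every edge of $G$ has both ends in some $X_d$.

The sets $X_d$ then form a tree decomposition of width at most $b-1$. Let $V_d$ be the set of nodes owned by $d$ and its descendants. The boundary $B_d$ is disjoint from $V_d$ and separates $V_d$ from $V\setminus V_d$.

**Sketches.** Put $\ell=\lceil\log_2K\rceil$, $\delta=\eta/(6\ell)$ and $t=\lceil 8(g+2)/\delta^2\rceil$.

Let $X$ be a set of at most $b$ nodes. A *sketch over $X$* is a tuple $(C_0,\dots,C_\ell)$ of finite multisets of *items*, which are subsets of $X\times Q$. The sketch is *small* if each level $C_i$ has at most $gt$ items. For $S\subseteq X\times Q$, let $C_i[S]$ be the number of items of $C_i$ that meet $S$, and put

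$$\mathrm{lo}(S)=\sum_i(2-2\delta)^i\,C_i[S],\qquad \mathrm{hi}(S)=\sum_i(2+2\delta)^i\,C_i[S].$$

Since $\big(\frac{1+\delta}{1-\delta}\big)^\ell\le(1+3\delta)^\ell\le e^{\eta/2}\le1+\eta$, every sketch satisfies

$$\mathrm{hi}(S)\le(1+\eta)\,\mathrm{lo}(S). \tag{2}$$

A sketch *describes* $Y\subseteq V$ if, for all $S\subseteq X\times Q$,

$$\mathrm{lo}(S)\le|Y\cap R(S)|\qquad\text{and}\qquad\min\big(K,|Y\cap R(S)|\big)\le\mathrm{hi}(S). \tag{3}$$

We use three operations on sketches.

- The *sum* of sketches over $X$ is their levelwise multiset union. If they describe disjoint sets, the sum describes the union.
- *Transport* from $X$ to $X'$ replaces each item $J$ by the set of configurations of $X'\times Q$ from which some member of $J$ is reachable. The new item meets $S$ exactly when $J$ meets $S^X$. By (1), a sketch describing $Y$ still does so after transport, provided that $X$ separates $X'$ from $Y$. This always holds when $X'\subseteq X$.
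- A sketch with bounds $\mathrm{lo}',\mathrm{hi}'$ *weakens* one with bounds $\mathrm{lo},\mathrm{hi}$ if $\mathrm{lo}'\le\mathrm{lo}$ and $\mathrm{hi}'\ge\min(K,\mathrm{hi})$ pointwise. Weakening is transitive and preserves (3).

Inequality (2) holds for every sketch, however it was obtained. Errors therefore do not accumulate under these operations.

**Lemma 4.3.** *Every sketch has a small weakening.*

*Proof.* Treat the levels $i=0,\dots,\ell-1$ in turn. As long as some configuration belongs to at least one but fewer than $t$ of the remaining items of $C_i$, set those items aside. Each configuration triggers this at most once, so at most $gt$ items are set aside. They stay at level $i$.

Let $C$ be the rest of the level. For every $S$, either $C[S]=0$ or $C[S]\ge t$. Form $C'$ by keeping each item of $C$ independently with probability $1/2$. If $C[S]\ge t$, Hoeffding's inequality gives

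$$\Pr\big[\,|2C'[S]-C[S]|>\delta\,C[S]/2\,\big]\le2e^{-\delta^2t/8}\le 2e^{-g-2}.$$

There are at most $2^g$ sets $S$, so some $C'$ avoids all these events. It satisfies

$$(2-2\delta)\,C'[S]\le C[S]\le(2+2\delta)\,C'[S]\qquad\text{for all }S.$$

Removing $C$ from level $i$ and adding $C'$ to level $i+1$ is therefore a weakening.

At level $\ell$, keep for each configuration one item containing it, if there is one, and discard the other items. This does not increase $\mathrm{lo}$. If $C_\ell[S]$ was zero, then $\mathrm{hi}(S)$ is unchanged. Otherwise $\mathrm{hi}(S)$ remains at least $2^\ell\ge K$. ∎

### 4.3 The Algorithm

Let $M_0$ be the polynomial bound defined in Lemma 4.7 below, and put $M=(2n+1)|\Gamma|M_0+2$. The algorithm searches for a *certificate*. This consists of a graph $G$, a decomposition of $G$, and data satisfying (C1)–(C3).

**(C1) Blocks.** For each place $d$ and each $\gamma\in\Gamma$, there is a partition $\mathrm{Out}_d^\gamma$ of $V_d$ and a partition $\mathrm{In}_d^\gamma$ of $V\setminus V_d$. Each has at most $M$ blocks. The *local $\gamma$-blocks* at $d$ are:

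- the *own blocks* $\{v\}$, for $v\in O_d$;
- the blocks of $\mathrm{Out}^\gamma_c$, for the children $c$ of $d$;
- the blocks of $\mathrm{In}_d^\gamma$.

They partition $V$. Each block of $\mathrm{Out}_d^\gamma$, and each block of $\mathrm{In}_c^\gamma$ for a child $c$ of $d$, must be a union of local $\gamma$-blocks at $d$. These are called its *parts*.

Blocks in different roles count as different objects, even when they are equal as sets. We omit $\gamma$ to refer to the blocks for all $\gamma$ together.

**(C2) Sketches.** Each block of $\mathrm{Out}_d$ or $\mathrm{In}_d$ carries a small sketch over $B_d$.

Each local block $Y$ at $d$ then has a *local sketch* over $X_d$, with bounds $\mathrm{lo}_Y$ and $\mathrm{hi}_Y$. For an own block $\{v\}$, the local sketch has the single item $\{s\in X_d\times Q: v\in R(s)\}$, at level 0. For any other local block, it is the sketch carried by the block, transported to $X_d$.

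The sketch of a block of $\mathrm{Out}_d$ must weaken the sum of the local sketches of its parts, transported to $B_d$. The same is required for the blocks of $\mathrm{In}_c$, with transport to $B_c$.

**(C3) Dependencies.** There is an even graph $H$ whose vertices are some pairs $(v,\psi)$ and some blocks, including some pair $(v,\phi)$. Pairs whose formula is not in $\Gamma$ obey the rules for proof graphs. All other edges have priority 0 and are as follows, where $\gamma$ has argument $\psi$ and constant $k$.

- An own $\gamma$-block $\{v\}$ has an edge to $(v,\psi)$.
- Every other block has edges to all its parts.
- A pair $(v,\gamma)$ with $v\in O_d$ has edges to a set $\mathcal Y$ of local $\gamma$-blocks at $d$. With $S=\{(v,q_\gamma)\}$, and with sums over the local $\gamma$-blocks at $d$, this set satisfies

$$\sum_{Y\in\mathcal Y}\mathrm{lo}_Y(S)>k^-\ \text{ for a diamond},\qquad \sum_{Y\notin\mathcal Y}\mathrm{hi}_Y(S)<k^++1\ \text{ for a box}. \tag{4}$$

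**Summaries.** Evenness of $H$ can be checked place by place. An edge *belongs to $d$* if it leaves a pair or an own block of a node of $O_d$, a block of $\mathrm{Out}_d$, or a block of $\mathrm{In}_c$ for a child $c$ of $d$. Let $H_d$ consist of the edges that belong to $d$ or to its descendants.

The only vertices that $H_d$ shares with the other edges of $H$ are blocks of $\mathrm{Out}_d$ and $\mathrm{In}_d$. No edge of $H_d$ enters the former or leaves the latter. A walk can thus enter $H_d$ only at $\mathrm{Out}_d$ and leave it only at $\mathrm{In}_d$.

The *summary* $\Sigma_d$ has an edge $Y\to Z$ of priority $\pi$ whenever $H_d$ has a walk of priority $\pi$ from $Y\in\mathrm{Out}_d$ to $Z\in\mathrm{In}_d$. Let $\Lambda_d$ consist of the edges belonging to $d$ and the summaries of its children. Cutting walks at the boundaries of the children gives two facts:

- $\Sigma_d$ records exactly the walks of $\Lambda_d$ from $\mathrm{Out}_d$ to $\mathrm{In}_d$;
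- $H$ is even if and only if every $\Lambda_d$ is even.

**Interfaces and rules.** The *interface* of a place $d$ refers to boundary nodes and to blocks by numbers. It does not list the elements of the blocks. It records:

1. the graph induced on $B_d$, labelled by the propositions of $\phi$;
2. two reachability relations on $B_d\times Q$: the *inner* one, for runs within $V_d\cup B_d$, and the *global* one, for runs in $G$;
3. for each block of $\mathrm{Out}_d$ and $\mathrm{In}_d$, its operator $\gamma$, its sketch, and whether it is a vertex of $H$;
4. the summary $\Sigma_d$;
5. a bit telling whether $H$ contains a pair $(v,\phi)$ with $v\in V_d$.

An interface is *final* if its boundary and $\mathrm{In}_d$ are empty and its bit is set.

A *rule* has at most four interfaces as premises and one as conclusion. It also specifies the data of a single place $d$. These are a labelled graph on $X_d$, the positions of the boundaries in it, the assignment of local blocks as parts, and the vertices of $H$ and edges belonging to $d$. The rule is *valid* if the following hold.

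- Its data agree with items 1, 3 and 5 of the interfaces.
- Define inner reachability on $X_d\times Q$ as the reflexive transitive closure of the moves within $X_d$ and the inner relations of the premises. Define global reachability as the closure of this relation and the global relation of the conclusion. The first must restrict to the inner relation of the conclusion. The second must restrict to the global relations of all the interfaces.
- Each local block outside $\mathrm{In}_d$ is a part of exactly one block of $\mathrm{Out}_d$. For each child $c$, each local block outside $\mathrm{Out}_c$ is a part of exactly one block of $\mathrm{In}_c$. These assignments respect $\gamma$ and are onto.
- The conditions of (C2) and the edge conditions of (C3) hold at $d$, computed with global reachability.
- The graph $\Lambda_d$ is even and yields the summary of the conclusion.

**Algorithm.** Start with the empty set of interfaces. Repeatedly add the conclusions of all valid rules whose premises are in the set, until nothing changes. Accept if and only if the set contains a final interface.

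**Lemma 4.4.** *The algorithm accepts if and only if a certificate exists.*

*Proof.* Each place of a certificate yields a valid rule, and the interface of the root is final.

Conversely, take a tree of valid rules that derives a final interface, and glue their graphs along the boundaries. This gives a graph $G$ with a decomposition. The assignments of parts define the blocks as sets, first $\mathrm{Out}$ from the leaves up and then $\mathrm{In}$ from the root down. This gives (C1).

A run within $V_d\cup B_d$ between configurations of $X_d\times Q$ splits into moves within $X_d$ and excursions into sets $V_c$, each beginning and ending in $B_c$. So the inner relations are correct, by induction from the leaves. A run in $G$ may in addition leave $V_d\cup B_d$, on excursions that begin and end in $B_d$. So the global relations are correct, by induction from the root, where they equal the inner ones.

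The local checks now give (C2) and the edge conditions of (C3). The two facts about summaries show that $H$ is even, and the final bit provides a pair $(v,\phi)$. ∎

### 4.4 Termination

The bounds $b$, $M$ and $gt$ leave finitely many interfaces, and every round but the last adds one.

### 4.5 Soundness

**Lemma 4.5.** *Under (C1) and (C2), the sketch and the local sketch of each block describe that block.*

*Proof.* For own blocks, $\mathrm{lo}$ and $\mathrm{hi}$ are exact. For a child $c$ of $d$, the set $B_c$ separates $X_d$ from $V_c$. Also, $B_d$ separates $X_d$ from $V\setminus V_d$. So transport to $X_d$ preserves the description of a local block. Sums over disjoint parts, transport to a subset of $X_d$ and weakening also preserve descriptions. The claim follows for $\mathrm{Out}$ by induction from the leaves, and then for $\mathrm{In}$ by induction from the root. ∎

**Theorem 4.6 (Soundness).** *The graph of a certificate is a model of $\phi^\varepsilon$ of treewidth at most $8w+11$.*

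*Proof.* Let $(v,\gamma)$ be a vertex of $H$. Let $T$ be its set of targets and $U$ the union of its set $\mathcal Y$ of blocks. For a diamond, (3) and (4) give $|T\cap U|>k^-$. For a box, they give

$$\sum_{Y\notin\mathcal Y}\min(K,|T\cap Y|)<k^++1\le K .$$

So no term is truncated at $K$, and $|T\setminus U|\le k^+$. In both cases $U$ witnesses the relaxed operator at $v$.

Let $\psi$ be the argument of $\gamma$. The edges from blocks to their parts form no cycle. Following edges from a $\gamma$-block $Y$ of $H$ until a pair is reached leads exactly to the pairs $(y,\psi)$ with $y\in Y$. Bypassing all blocks therefore turns $H$ into a proof graph for $\phi^\varepsilon$. Each of its closed walks expands to a closed walk of $H$ with the same priority, so it is even. Lemma 4.2(a) applies. The decomposition gives the bound on the treewidth. ∎

### 4.6 Completeness

We first choose the decomposition and the partitions $\mathrm{Out}$. We then choose the partitions $\mathrm{In}$ and the graph $H$.

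An initial segment $I$ of a linear order on $V$ *cuts* a set if the set meets both $I$ and its complement.

**Lemma 4.7.** *There is a bound $M_0$, polynomial in $n$, $w$ and $1/\varepsilon$, with the following property. Let $G$ have treewidth at most $w$, and let a linear order $<_\gamma$ on $V$ be given for each $\gamma\in\Gamma$. Then $G$ has a decomposition and partitions $\mathrm{Out}^\gamma_d$ of the sets $V_d$, each with at most $M_0$ blocks, such that:*

*(a) if $c$ is a child of $d$, each block of $\mathrm{Out}_c^\gamma$ is contained in a block of $\mathrm{Out}_d^\gamma$;*

*(b) if $S\subseteq B_d\times Q$, if $I$ is an initial segment of $<_\gamma$, and if $r=|V_d\cap R(S)\cap I|<K$, then the blocks of $\mathrm{Out}_d^\gamma$ cut by $I$ together contain at most $\eta r$ nodes of $R(S)$.*

*Proof.* For $s\in B_d\times Q$, write $R_d(s)=V_d\cap R(s)$.

*Step 1: live nodes.* A node is *$\gamma$-live at $d$* if it is among the first $K$ nodes of some $R_d(s)$ in the order $<_\gamma$. The other nodes of $V_d$ are *$\gamma$-dead at $d$*. A place has at most $N=|\Gamma|gK$ pairs $(\gamma,y)$ with $y$ $\gamma$-live. The root has none.

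Let $c$ be a child of $d$. A run from $B_d$ into $V_c$ passes through $B_c$. Hence

$$y\in V_c\cap R_d(s)\ \Longrightarrow\ y\in R_c(s')\subseteq R_d(s)\text{ for some }s'\in B_c\times Q. \tag{5}$$

It follows that a node of $V_c$ that is $\gamma$-live at $d$ is $\gamma$-live at $c$.

The *age* of a $\gamma$-live node at $d$ is the number of proper ancestors of $d$ at which it is $\gamma$-live. By the previous remark, these are the nearest ancestors, and the root is not among them. We now build a decomposition in which all ages are small.

*Step 2: the decomposition.* We use the following separator theorem [10, Section 7.6]. If $G$ has treewidth at most $w$ and its nodes have nonnegative weights, then $V$ splits into three sets $U_1,F,U_2$ such that $|F|\le w+1$, no edge joins $U_1$ to $U_2$, and each $U_i$ has at most $2/3$ of the total weight.

Start with $V_d=V$ at the root. At every place, let $B_d$ be the set of neighbours of $V_d$ outside $V_d$. Given $V_d\neq\emptyset$, apply the separator theorem twice.

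- First give weight 1 to the nodes of $B_d$ and 0 to the others. This yields $U_1,F,U_2$.
- Then give each node the sum of $(4/3)^a$ over the $\gamma$ for which it is $\gamma$-live at $d$, where $a$ is the corresponding age. Call the total weight $W_d$. This yields $U_1',F',U_2'$.

Pick any $u\in V_d$ and put $O_d=V_d\cap(F\cup F'\cup\{u\})$. The children of $d$ are given by the nonempty sets among

$$V_c=(V_d\setminus O_d)\cap U_i\cap U'_j\qquad(i,j\in\{1,2\}).$$

These sets are smaller than $V_d$, so the construction ends. No edge joins two of them, so $B_c\subseteq X_d$ and every edge lies in some $X_d$.

A neighbour of $V_c$ is not in $U_{3-i}$. So $B_c\subseteq(B_d\cap U_i)\cup F\cup F'\cup\{u\}$, and

$$|B_c|\le\tfrac23|B_d|+2w+3 .$$

By induction $|B_d|\le6w+9$, and so $|X_d|\le8w+12=b$.

A pair $(\gamma,y)$ that is live at $c$ either has age 0, or was live at $d$ and has grown older by one. Hence

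$$W_c\le N+\tfrac43\cdot\tfrac23\,W_d .$$

By induction $W_d\le9N$. So no age exceeds $A=\lfloor\log_{4/3}(9N)\rfloor$.

*Step 3: cells.* From now on fix $\gamma$, and omit it. Define ranks by $r_0=1$ and

$$r_{i+1}=\min\big(K,\lfloor(1+\eta/g)\,r_i\rfloor+1\big),$$

stopping at $K$. At most $\eta r_i/g$ integers lie strictly between $r_i$ and $r_{i+1}$.

The *pivots* of $d$ are the $r_i$-th nodes of the sets $R_d(s)$, for all $i$ and $s$ for which they exist. There are at most $P=g\,(2+\lceil\log_{1+\eta/g}K\rceil)$ pivots. They divide $V$ into intervals, which we call the *cells* of $d$: the singletons of pivots, and the maximal intervals without a pivot.

*Step 4: live blocks.* Put two live nodes at $d$ in the same block if they have the same age $a$, and share a cell at $d$ and at each of its $a+1$ nearest proper ancestors. These places have at most $(A+2)P$ pivots in all. So there are at most $(A+1)(2(A+2)P+1)$ live blocks.

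Let $c$ be a child of $d$. A live block of age $a\ge1$ at $c$ is contained in a live block of age $a-1$ at $d$. A live block of age 0 at $c$ consists of nodes that are dead at $d$, and it lies in one cell of $d$.

*Step 5: dead blocks.* For nonempty $Y\subseteq V_d$, let $D_d(Y)$ be the set of $s\in B_d\times Q$ such that at least $K$ nodes of $R_d(s)$ precede $\min Y$. We partition the dead nodes from the leaves up, in such a way that every dead block $Y$ at $d$ satisfies

$$Y\cap R_d(s)\neq\emptyset\ \Longrightarrow\ s\in D_d(Y). \tag{6}$$

The dead nodes at $d$ are partitioned into sets of three kinds, and each such set satisfies (6).

- A dead singleton $\{v\}$ with $v\in O_d$ satisfies it by definition.
- Let $Y$ be a live block of age 0 at a child, and let $y\in Y\cap R_d(s)$. Since $y$ is dead at $d$, the $K$-th node of $R_d(s)$ precedes $y$. That node is a pivot of $d$, so it precedes the whole cell of $y$, which contains $Y$.
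- Let $Y$ be a dead block at a child $c$, and suppose it meets $R_d(s)$. By (5) it meets some $R_c(s')\subseteq R_d(s)$. By (6) at $c$, at least $K$ nodes of $R_c(s')$ precede $\min Y$.

The set $D_d(Y)$ depends only on $\min Y$ and grows with it, so it takes at most $g+1$ values. Merge the sets with the same value. The resulting dead blocks satisfy (6). Together with Step 4, this proves (a) with

$$M_0=(A+1)\big(2(A+2)P+1\big)+g+1 .$$

Since $\log K=O(n)$, this bound is polynomial.

*Step 6: proof of (b).* Suppose a dead block meets $R(S)$. By (6), at least $K$ nodes of $V_d\cap R(S)$ precede it. As $r<K$, the block is disjoint from $I$ and is not cut.

Each live block lies in a cell of $d$, and $I$ cuts at most one cell. So all live blocks cut by $I$ lie in a single cell $C$. This cell meets $I$ and contains no pivot.

Let $s\in S$ with $C\cap R_d(s)\ne\emptyset$. The first node of $R_d(s)$ is a pivot, so it precedes $C$. Take the largest $i$ such that the $r_i$-th node of $R_d(s)$ precedes $C$. This node is in $I$, so $r_i\le r<K$, and $r_{i+1}$ is defined. The nodes of $C\cap R_d(s)$ have ranks strictly between $r_i$ and $r_{i+1}$. There are thus at most $\eta r/g$ of them. Summing over the at most $g$ elements of $S$ proves (b). ∎

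**Theorem 4.8 (Completeness).** *If $\phi$ has a model of treewidth at most $w$, then a certificate exists.*

*Proof.* Take such a model, an even proof graph $\Pi$ containing some pair $(v,\phi)$, and a map $\sigma$ as in Lemma 4.2. Give the pairs outside $\Pi$ a new largest value $\infty$.

For $\gamma\in\Gamma$ with argument $\psi$, order the nodes $y$ by $\sigma(y,\psi)$. Use increasing order for a diamond and decreasing order for a box, and break ties arbitrarily. Lemma 4.7 provides a decomposition and the partitions $\mathrm{Out}$.

*The partitions $\mathrm{In}$.* We give each block a value $\rho$. For an own $\gamma$-block or a block of some $\mathrm{Out}^\gamma_d$, put

$$\rho(Y)=\max_{y\in Y}\sigma(y,\psi).$$

The blocks of $\mathrm{In}$ and their values are defined from the root down. The root has none. Let $c$ be a child of $d$, and consider the local $\gamma$-blocks at $d$ that are not in $\mathrm{Out}_c^\gamma$. Those of value $\infty$ form one class. Two others, $Z$ and $Z'$, are in the same class if

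$$\rho(Y)\succeq_\pi\rho(Z)\iff\rho(Y)\succeq_\pi\rho(Z') \tag{7}$$

for every priority $\pi$ and every block $Y\in\mathrm{Out}_c$ of finite value. Here $Y$ ranges over the blocks for all operators, not only $\gamma$.

For fixed $Y$ and $\pi$, the set $\{a:\rho(Y)\succeq_\pi a\}$ is downward closed. So there are at most $M$ classes. Their unions are the blocks of $\mathrm{In}_c^\gamma$. The value of such a block is the *minimum* of the values of its parts.

Condition (C1) now holds. Lemma 4.3 supplies sketches satisfying (C2), first for $\mathrm{Out}$ from the leaves up and then for $\mathrm{In}$ from the root down. By Lemma 4.5 they describe their blocks.

*The graph $H$.* Its vertices are those of $\Pi$ and the blocks of finite value. All parts of a block of finite value have finite value, and an own block of finite value leads to a vertex of $\Pi$. So the edges leaving blocks are well defined.

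Pairs whose formula is not in $\Gamma$ keep their edges from $\Pi$. For a pair $(v,\gamma)$ with $v\in O_d$, let $\mathcal Y$ consist of all local $\gamma$-blocks $Y$ at $d$ with $\rho(Y)\le\sigma(v,\gamma)$.

*Condition (4) holds.* Fix such a pair. Let $S=\{(v,q_\gamma)\}$, $T=R(S)$ and $U=\bigcup\mathcal Y$. Call a node $y$ *good* if $\sigma(y,\psi)\le\sigma(v,\gamma)$. The witnessing set used by $\Pi$ consists of good nodes, so the set of all good nodes witnesses $\gamma$ at $v$.

Consider the branch of the decomposition from the root to $d$. The *source blocks* are the own $\gamma$-blocks of the places on this branch, and the blocks of $\mathrm{Out}_c^\gamma$ for the places $c$ off the branch whose parent is on it. They partition $V$.

Each source block is local at some place of the branch. From there down to $d$, it is absorbed into successive blocks of $\mathrm{In}$, and these steps never increase the value. Therefore

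$$\text{every source block consisting of good nodes is contained in }U. \tag{8}$$

For each such place $c$ off the branch we have $v\notin V_c$, so (1) gives $V_c\cap T=V_c\cap R(S^{B_c})$. The sets $V_c$ are disjoint, and singletons are never cut. Summing Lemma 4.7(b) over these places shows, for every initial segment $I$ of $<_\gamma$ with $|T\cap I|<K$, that

$$\text{the source blocks cut by }I\text{ contain at most }\eta\,|T\cap I|\text{ nodes of }T. \tag{9}$$

Suppose $\gamma$ is a diamond. The good nodes form an initial segment with more than $k$ targets. Let $I$ be an initial segment of good nodes with exactly $k+1<K$ targets. By (8) and (9), $|T\cap U|\ge(1-\eta)(k+1)$. By (2) and (3),

$$\sum_{Y\in\mathcal Y}\mathrm{lo}_Y(S)\ \ge\ \frac{\min(K,|T\cap U|)}{1+\eta}\ \ge\ (1-2\eta)(k+1)\ >\ k^- .$$

The last inequality holds because $2\eta(k+1)=\frac25(\varepsilon k+\varepsilon)<1+\lfloor\varepsilon k\rfloor$.

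Suppose $\gamma$ is a box. The nodes that are not good form an initial segment $I$ with at most $k$ targets. By (8), a target outside $U$ lies in $I$ or in a source block cut by $I$. So (9) gives $|T\setminus U|\le(1+\eta)k$. By (2) and (3),

$$\sum_{Y\notin\mathcal Y}\mathrm{hi}_Y(S)\ \le\ (1+\eta)^2k\ \le\ (1+\varepsilon)k\ <\ k^++1 .$$

*The graph $H$ is even.* Extend $\rho$ to pairs by $\rho=\sigma$. Call a walk of priority $\pi$ from $u$ to $u'$ *descending* if $\rho(u)\succeq_\pi\rho(u')$. By Lemma 4.2(b), a concatenation of descending walks is descending, and a descending closed walk has even priority.

Every edge of $H$ is descending, except possibly those that leave a block of $\mathrm{In}$. We show by induction from the leaves that $\Lambda_d$ is even and that all edges of $\Sigma_d$ are descending.

Let $c$ be a child of $d$. A walk of $\Lambda_d$ enters a block $Z\in\mathrm{In}_c$ only by an edge $Y\to Z$ of $\Sigma_c$, say of priority $\pi$. It leaves only by an edge to a part $Z'$ of $Z$. By induction, $\rho(Y)\succeq_\pi\rho(Z)$. Now $\rho(Z)$ is the value of some part of $Z$, and that part is in the class of $Z'$. By (7), $\rho(Y)\succeq_\pi\rho(Z')$. So the walk $Y\to Z\to Z'$ is descending.

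It follows that a nonempty walk of $\Lambda_d$ is descending whenever neither of its ends lies in $\mathrm{In}_c$ for a child $c$. This covers the walks that define $\Sigma_d$. It also covers every closed walk, after a suitable choice of starting vertex. The induction is complete, and (C3) holds. ∎

### 4.7 Complexity

*Proof of Theorem 4.1.* Correctness follows from Lemma 4.4 and Theorems 4.6 and 4.8.

The numbers $b$, $g$, $\ell$, $t$ and $M$ are polynomial in $n$, $w$ and $1/\varepsilon$. A small sketch has at most $(\ell+1)gt$ items of $g$ bits each. So interfaces and rules have descriptions of polynomial length.

To check a rule, we compute reachability in graphs of polynomial size. We also compare rational numbers of polynomial length, for at most $2^g$ sets $S$ per sketch. The number of rules, the cost of a check and the number of rounds are thus all bounded by $2^{\mathrm{poly}(|\phi|,w,1/\varepsilon)}$. ∎

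*Proof of Theorem 2.1.* Let

$$\tau=\Box\Big(\bigwedge_m\langle m\rangle_{\le1}\top\ \wedge\ \neg\big(\langle\vartriangle\rangle\top\wedge\langle\triangleleft\rangle\top\big)\ \wedge\ \mu x.\neg\langle\vartriangle|\triangleleft\rangle\neg x\Big).$$

This formula holds at a node exactly when its connected component is a tree. Its constants are 0 and 1, so $\tau^\varepsilon=\tau$.

Run the algorithm of Theorem 4.1 on $\phi\wedge\tau$ with $w=1$. If $\phi$ has a tree model, the algorithm accepts. If it accepts, then $\phi^\varepsilon\wedge\tau$ holds at a node of some graph. The component of that node is a tree model of $\phi^\varepsilon$. ∎

## 5 Related Work

**Counting over trees.** The counting operator and its application to XPath come from [3]. Exact single exponential procedures are known when only children are counted, either against constants [4] or with Presburger constraints [19]. Bárcenas and Lavalle [5] treat binary bounds on the number of nodes in the whole tree that satisfy a formula. Their translation of XPath also marks the context of a count with a single nominal. Bednarczyk, Charatonik and Kieroński [6] study counting quantifiers in two-variable logic over trees. There the counted regions are given by the basic axes, and not by arbitrary trails.

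**Counting over graphs.** The graded $\mu$-calculus counts immediate successors and is EXPTIME-complete [16]. With both converse modalities and nominals it is undecidable [7]. Nominals are definable here within a connected component. Theorem 4.1 therefore covers this combination, and counting along trails, on finite connected graphs of bounded treewidth, up to the stated slack in the constants and in the width.

**XPath.** The encoding of alternating computations in Theorem 3.2 is a standard one. Ten Cate and Lutz [20] prove 2EXPTIME-hardness for XPath with path intersection by such a reduction. In our proof, one exact count along a union-free path takes the place of intersection.

**Approximate counting in logic.** Our notion of tolerance follows Dreier and Rossmanith [12], who perturb the constants of first-order counting formulas. Dreier, Ganian and Hamm [11] loosen and tighten size comparisons in a fragment of monadic second-order logic, extending approximation schemes of Lampis [17]. These works are the closest to ours in spirit, but they evaluate a formula, or solve a problem, on a given graph. The rounding in [11, 17] uses a precision that depends on the logarithm of the size of that graph. For satisfiability this quantity can be exponential, and Lemmas 4.3 and 4.7 are designed to avoid it. In real-time logic, Alur, Feder and Henzinger [2] showed that giving up exact constraints can turn an undecidable satisfiability problem into a decidable one.

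**Sketches and games.** Halving a sample while doubling its weight is the usual merge-and-reduce method [1]. Protecting some items from halving to obtain a relative error resembles the compactors of [9]. Geometrically spaced ranks appear in quantile summaries [23]. The map $\sigma$ is a progress measure [15], and summaries of walks by their priorities are used in [18, 22]. Splitting the boundary with a balanced separator is the classical way to build tree decompositions [10]. We have not seen elsewhere the weighting of separators by age in Lemma 4.7, or the merging rule (7), which takes minimum values and still preserves the parity condition.

## 6 Conclusion

On finite trees, counting along two-way regular paths with closed tests can be nested and placed under arbitrary fixpoints at single exponential cost, provided that binary constants are read up to a fixed or inverse polynomial tolerance. Unsatisfiability answers remain exact, and so does the treatment of small constants. Reading large constants exactly costs a second exponential, even for one count in Core XPath.

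We have not optimized the polynomial in the exponent, and its best degree in $1/\varepsilon$ remains open. The proof uses the finiteness of models and the absence of free variables in tests. We do not know whether the same bound holds without these assumptions.
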